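\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\def\eop{\hfill\rule{2.5mm}{2.5mm}\par\medbreak}
\def\pf{\par\smallbreak\noindent {\bf Proof.} \ }
\newcommand{\M}{\mathbb{M}^d}
\newcommand{\cov}{\mathcal{C}}
\newcommand{\supp}{\mathcal{I}}

\begin{document}

\title{\textbf{\Large Covering numbers of zonal positive definite kernels on compact two-point homogeneous spaces by subdivision of intervals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\parbox{13cm}{{\small {\bf Abstract:} Gonzalez and Jord\~ao estimated the covering numbers, in the uniform norm, of the unit ball of the Reproducing Kernel Hilbert Space (RKHS) of a zonal positive definite kernel on a compact two-point homogeneous space $\M$. We derive their four theorems, each with a better bound, from one inequality. Its proof consists in subdividing an interval for each Fourier coefficient, and it uses no volumes, determinants or factorizations of operators. When the Schoenberg coefficients decay at a geometric rate, the two sides of the inequality have the same logarithmic asymptotics. In this case we obtain the exact asymptotic constant, and so the existence of a limit that Gonzalez and Jord\~ao left open.}}
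\end{center}

\section{Introduction}\label{intro}

This paper gives a short proof of the estimates of Gonzalez and Jord\~ao \cite{GJ2} for the covering numbers of RKHSs on a compact two-point homogeneous space $\M$ of dimension $d\geq1$. These estimates extend the spherical results of \cite{GJ1}. They consist of an upper and a lower bound for kernels with geometric decay of the coefficients (\cite[Theorems 3.1 and 3.4]{GJ2}), and a similar pair for power decay (\cite[Theorems 4.1 and 4.2]{GJ2}). We prove all four.

The proofs in \cite{GJ1,GJ2} follow the scheme used by K\"uhn \cite{Kuhn} for Gaussian kernels, which has since been carried over to compact Lie groups (\cite{AGR}). The upper bounds come from splitting the embedding into an operator of finite rank and a remainder, and applying a volumetric estimate. The lower bounds come from a factorization through $L^2$, a determinant inequality and an optimization of the rank. Bounds for general Mercer kernels, based on the entropy of ellipsoids and on the dual Sudakov inequality, are given in \cite{Takhanov}. In the $L^2$ norm the problem is that of covering a Hilbert ellipsoid, for which precise results are known (\cite{Allard,AB,Mityagin}).

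We use an older and more elementary device, by which Kolmogorov, Tikhomirov and Vitushkin computed the entropy of classes of analytic functions (see \cite{KT}): each coefficient of an expansion is discretized separately. It applies here because the unit ball of the RKHS and the unit ball of the uniform norm each lie between two coordinate boxes, whose sides differ by a factor polynomial in the degree. Covering a box by boxes is a one-dimensional problem, and polynomial factors do not change a geometric rate. For geometric decay, both bounds then follow from the evaluation of a single sum, with no rank to choose.

We recall the framework (see \cite{BD}), with the conventions of \cite{GJ2}. The space $\M$ is a sphere, a real, complex or quaternionic projective space, or the Cayley plane. We put $\alpha=(d-2)/2$ and, in these five cases respectively, $\beta=\alpha,\alpha,0,1,3$. All functions are real, and $L^2(\M)$ refers to the invariant probability measure. It is the orthogonal sum of the eigenspaces $\mathcal{H}_k^d$ of the Laplace--Beltrami operator. Throughout the paper the \emph{degree} $k$ runs over $0,1,2,\ldots$, except on the real projective space, where it runs over $0,2,4,\ldots$. The dimensions $\tau_k=\dim\mathcal{H}_k^d$ are $\tau_0=1$ and
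$$
\tau_k=\frac{\Gamma(\beta+1)(2k+\alpha+\beta+1)\Gamma(k+\alpha+1)\Gamma(k+\alpha+\beta+1)}{\Gamma(\alpha+1)\Gamma(\alpha+\beta+2)\Gamma(k+1)\Gamma(k+\beta+1)},\quad k\geq1.
$$
We write $u\approx v$ when $u/v\to1$. Since $\Gamma(k+a)/\Gamma(k+b)\approx k^{a-b}$, we have
\begin{equation}\label{tau}
\tau_k\approx d\,\Lambda\,k^{d-1}\quad\mbox{as $k\to\infty$},\qquad \Lambda:=\frac{\Gamma(\beta+1)}{\Gamma(\alpha+2)\Gamma(\alpha+\beta+2)},
\end{equation}
and, by summation,
\begin{equation}\label{N}
N(t):=\sum_{k\leq t}\tau_k\approx D\,t^d\quad\mbox{as $t\to\infty$},
\end{equation}
where $D=\Lambda/2$ on the real projective space and $D=\Lambda$ otherwise.

Let $\{S_{k,j}:j=1,\ldots,\tau_k\}$ be an orthonormal basis of $\mathcal{H}_k^d$. The function $\sum_jS_{k,j}^2$ does not depend on the basis, so it is invariant under isometries and hence constant. Integrating it, and then applying the Cauchy--Schwarz inequality, we get
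\begin{equation}\label{addition}
\sum_{j=1}^{\tau_k}S_{k,j}(x)^2=\tau_k\quad\mbox{and}\quad\sum_{j=1}^{\tau_k}|S_{k,j}(x)|\leq\tau_k,\qquad x\in\M.
\end{equation}

The continuous zonal (or isotropic) positive definite kernels on $\M$ are those of the form
\begin{equation}\label{kernel}
K(x,y)=\sum_k\frac{a_k}{\tau_k}\sum_{j=1}^{\tau_k}S_{k,j}(x)S_{k,j}(y),\qquad a_k\geq0,\quad\sum_ka_k<\infty
\end{equation}
(\cite{Gangolli,Schoenberg}). As in \cite{GJ2}, this expansion is our starting point, and the $a_k$ are called the Schoenberg coefficients of $K$. We do not require them to be monotone. The RKHS $\mathcal{H}_K$ is the unique Hilbert space of functions on $\M$ which contains every $K(\cdot,y)$ and in which $f(y)=\langle f,K(\cdot,y)\rangle_K$ for all $f$ and $y$ (\cite{Aronszajn}). We denote by $B_K$ its closed unit ball and by $I_K:\mathcal{H}_K\to C(\M)$ the embedding. The \emph{covering number} $\cov(\epsilon,I_K)$ is the least number of closed balls of radius $\epsilon$ in $(C(\M),\|\cdot\|_\infty)$ needed to cover $B_K$.

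Section \ref{basic} contains the basic inequality. Section \ref{geometric} treats geometric decay, with applications to the Gaussian kernel and, in Subsection \ref{gaussiantype}, to kernels of Gaussian type. Section \ref{power} treats power decay and ends with some comments.

\section{Background and the basic inequality}\label{basic}

For a kernel (\ref{kernel}) we put
$$
\supp:=\{k:a_k>0\}\quad\mbox{and}\quad\eta_k:=\sqrt{a_k/\tau_k}.
$$
The following description of the RKHS is standard, and we include its proof.

\begin{lem}\label{RKHS}
The space $\mathcal{H}_K$ consists of the functions
$$
f=\sum_{k\in\supp}\sum_{j=1}^{\tau_k}f_{k,j}S_{k,j}\quad\mbox{with}\quad\|f\|_K^2=\sum_{k\in\supp}\sum_{j=1}^{\tau_k}\frac{f_{k,j}^2}{\eta_k^2}<\infty.
$$
The series converges uniformly, and $|f_{k,j}|\leq\|f\|_\infty$ for all $k$ and $j$.
\end{lem}

\pf For such coefficients, the Cauchy--Schwarz inequality and (\ref{addition}) give
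\begin{equation}\label{tail}
\sum_{k\in\supp,\,k>m}\ \sum_{j=1}^{\tau_k}|f_{k,j}S_{k,j}(x)|\leq\|f\|_K\Big(\sum_{k>m}a_k\Big)^{1/2}.
\end{equation}
So the series converges uniformly, $f_{k,j}=\langle f,S_{k,j}\rangle_2$, and $|f_{k,j}|\leq\|f\|_2\leq\|f\|_\infty$. These functions therefore form a Hilbert space, isometric to a weighted $\ell^2$ space. The function $K(\cdot,y)$ has coefficients $\eta_k^2S_{k,j}(y)$. Its squared norm is $\sum_ka_k<\infty$, and its inner product with $f$ is $f(y)$. By uniqueness, the space is $\mathcal{H}_K$. \eop

All the estimates of the paper are consequences of the next proposition.

\begin{prop}\label{boxes}
Let $K$ be given by (\ref{kernel}), and let $w_k$, $k\in\supp$, be positive numbers with $\sum_{k\in\supp}\tau_kw_k\leq1$. Then, for every $\epsilon>0$,
$$
\prod_{k\in\supp}\left\lceil\frac{\sqrt{w_k}\,\eta_k}{\epsilon}\right\rceil^{\tau_k}\leq\cov(\epsilon,I_K)\leq\prod_{k\in\supp}\left\lceil\frac{\eta_k}{w_k\,\epsilon}\right\rceil^{\tau_k}.
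$$
\end{prop}

\pf For the upper bound we may assume that the product on the right is finite. Divide $[-\eta_k,\eta_k]$ into $\lceil\eta_k/(w_k\epsilon)\rceil$ equal intervals, each of length at most $2w_k\epsilon$. If $f\in B_K$, then $|f_{k,j}|\leq\eta_k$, and we let $g_{k,j}$ be the midpoint of an interval containing $f_{k,j}$. For all large $k$ there is only one interval, with midpoint $0$. Hence $g=\sum g_{k,j}S_{k,j}$ is a finite sum, and the number of possible functions $g$ is at most the product on the right. By (\ref{addition}),
$$
|f(x)-g(x)|\leq\sum_{k\in\supp}w_k\epsilon\sum_{j=1}^{\tau_k}|S_{k,j}(x)|\leq\epsilon\sum_{k\in\supp}\tau_kw_k\leq\epsilon,\quad x\in\M.
$$

For the lower bound put $r_k=\sqrt{w_k}\,\eta_k$ and $n_k=\lceil r_k/\epsilon\rceil$. Since $2\epsilon(n_k-1)<2r_k$, we can mark $n_k$ points of $[-r_k,r_k]$ at mutual distances greater than $2\epsilon$. We mark the point $0$ when $n_k=1$, which happens for all large $k$ because $r_k^2\leq a_k$. Choosing each $f_{k,j}$ among the marked points gives $\prod_{k\in\supp}n_k^{\tau_k}$ functions $f$. They belong to $B_K$, because $\|f\|_K^2\leq\sum_{k\in\supp}\tau_kw_k\leq1$. Any two of them differ by more than $2\epsilon$ in some coefficient, hence also in the uniform norm, by Lemma \ref{RKHS}. So a ball of radius $\epsilon$ contains at most one of them. \eop

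Except in Theorem \ref{upperpower}, we take $w_k=1/(\tau_k(k+1)(k+2))$, which is allowed since $\sum_{i=0}^\infty1/((i+1)(i+2))=1$. The proposition becomes
\begin{equation}\label{main}
\sum_{k\in\supp}\tau_k\ln\left\lceil\frac{r_k}{\epsilon}\right\rceil\leq\ln\cov(\epsilon,I_K)\leq\sum_{k\in\supp}\tau_k\ln\left\lceil\frac{R_k}{\epsilon}\right\rceil,
\end{equation}
where
$$
r_k=\frac{\sqrt{a_k}}{\tau_k\sqrt{(k+1)(k+2)}}\quad\mbox{and}\quad R_k=(k+1)(k+2)\sqrt{\tau_ka_k}.
$$
All the terms in (\ref{main}) are non-negative. By (\ref{tau}), both $r_k$ and $R_k$ differ from $\sqrt{a_k}$ by a factor of polynomial size in $k$.

\section{Bounds for kernels with geometric decay of the coefficients}\label{geometric}

In this section both sides of (\ref{main}) are compared with the same sum. For $0<q<1$ we write
$$
A(q):=\frac{2^dD}{(d+1)[\ln(1/q)]^d}.
$$

\begin{lem}\label{sum}
If $c>0$ and $0<q<1$, then
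$$
\sum_k\tau_k\ln\left\lceil\frac{c\,q^{k/2}}{\epsilon}\right\rceil\approx A(q)[\ln(1/\epsilon)]^{d+1},\quad\mbox{as $\epsilon\to0^+$}.
$$
\end{lem}

\pf Put $b=\frac12\ln(1/q)$ and $t=\ln(c/\epsilon)/b$, so that $c\,q^{k/2}/\epsilon=e^{b(t-k)}$. The terms with $k\geq t$ vanish. In the others, the ceiling changes the logarithm by at most $\ln2$. By (\ref{N}), the sum is
$$
b\sum_{k\leq t}\tau_k(t-k)+O(N(t))=b\int_0^tN(u)\,du+O(t^d)\approx\frac{bD\,t^{d+1}}{d+1},
$$
and $t\approx\ln(1/\epsilon)/b$. \eop

The first theorem sharpens Theorem 3.1 of \cite{GJ2}.

\begin{thm}\label{uppergeo}
Let $K$ be given by (\ref{kernel}) and let $0<\theta<1$. If $\limsup_{k\to\infty}a_k^{1/k}\leq\theta$, then
$$
\limsup_{\epsilon\to0^+}\frac{\ln\cov(\epsilon,I_K)}{[\ln(1/\epsilon)]^{d+1}}\leq A(\theta)<\frac{2^{d+1}\Lambda}{[\ln(1/\theta)]^d}.
$$
\end{thm}

\pf Let $\theta<q<1$. Since $\limsup R_k^{1/k}\leq\sqrt\theta$, there is $c>0$ with $R_k\leq c\,q^{k/2}$ for all $k\in\supp$. By (\ref{main}) and Lemma \ref{sum}, the upper limit is at most $A(q)$. Now let $q\to\theta$. The last inequality holds because $D\leq\Lambda$. \eop

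The hypothesis in \cite{GJ2} is $a_k\leq\theta a_{k-1}$. It gives $a_k\leq a_0\theta^k$ and so implies ours. The bound obtained there is the constant on the far right.

\begin{ex}
Consider the Gaussian kernel $K(x,y)=\exp(-2\varrho^{-2}(1-x\cdot y))$ on the sphere $\mathbb{S}^d$, with $\varrho>0$. For $z=2/\varrho^2$ we have $K(x,y)=e^{-z}\sum_{n\geq0}z^n(x\cdot y)^n/n!$. Each $(x\cdot y)^n$ is a zonal positive definite kernel, whose Schoenberg coefficients add up to $1$ and vanish for $k>n$. Hence
$$
a_k\leq e^{-z}\sum_{n\geq k}\frac{z^n}{n!}\leq\frac{z^k}{k!}.
$$
Theorem \ref{uppergeo} applies with every $\theta\in(0,1)$, so $\ln\cov(\epsilon,I_K)=o([\ln(1/\epsilon)]^{d+1})$. This contains \cite[Corollary 3.3]{GJ2}, without the restriction $\varrho^2>2$.
\end{ex}

The lower bound is proved in the same way. It sharpens Theorem 3.4 of \cite{GJ2}.

\begin{thm}\label{lowergeo}
Let $K$ be given by (\ref{kernel}) and let $0<\delta<1$. If $\liminf_{k\to\infty}a_k^{1/k}\geq\delta$, then
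$$
\liminf_{\epsilon\to0^+}\frac{\ln\cov(\epsilon,I_K)}{[\ln(1/\epsilon)]^{d+1}}\geq A(\delta)>\frac{2^{d-1}d^d\,\Lambda}{[\ln(1/\delta)+d-1]^d(d+1)^{d+1}}.
$$
\end{thm}

\pf Let $0<q<\delta$. For all large $k$ we have $k\in\supp$ and $r_k\geq q^{k/2}$, since $\liminf r_k^{1/k}\geq\sqrt\delta$. The finitely many other degrees contribute $O(\ln(1/\epsilon))$ to the sum in Lemma \ref{sum}. By (\ref{main}) and that lemma with $c=1$, the lower limit is at least $A(q)$. Now let $q\to\delta$. The last inequality holds because $D\geq\Lambda/2$, $d^d<(d+1)^d$ and $d-1\geq0$. \eop

The hypothesis in \cite{GJ2} is $a_k\geq\delta a_{k-1}>0$. It gives $a_k\geq a_0\delta^k$ with $a_0>0$ and so implies ours. Again, the bound obtained there is the constant on the far right.

Taking $\theta=\delta$ in the two theorems, we replace the weak equivalence of \cite[Corollary 3.5]{GJ2} by a strong one.

\begin{cor}\label{limit}
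Let $K$ be given by (\ref{kernel}). If $a_k^{1/k}\to\delta\in(0,1)$, in particular if $a_k=\delta^k$ for $k\geq1$, then
$$
\lim_{\epsilon\to0^+}\frac{\ln\cov(\epsilon,I_K)}{[\ln(1/\epsilon)]^{d+1}}=\frac{2^dD}{(d+1)[\ln(1/\delta)]^d}.
$$
\end{cor}

\subsection{The limit for spherical kernels of Gaussian type}\label{gaussiantype}

In \cite{GJ2}, a kernel on $\mathbb{S}^d$ is said to be of Gaussian type if $a_k=\delta^k\tau_k$ for some $0<\delta<1$. Proposition 3.6 of that paper gives two-sided bounds for these kernels, under the restriction $\delta<1/(d+3)$ when $d\geq2$. The exact constant is as follows.

\begin{prop}
Let $d\geq1$ and $0<\delta<1$. For the kernel on $\mathbb{S}^d$ with $a_k=\delta^k\tau_k$,
$$
\lim_{\epsilon\to0^+}\frac{\ln\cov(\epsilon,I_K)}{[2\ln(1/\epsilon)]^{d+1}}=\frac{1}{(d+1)!\,[\ln(1/\delta)]^d}.
$$
\end{prop}

\pf By (\ref{tau}), $a_k^{1/k}\to\delta$. On the sphere $D=\Lambda=2/d!$, and Corollary \ref{limit} gives the formula. \eop

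\section{Bounds for kernels with power decay of the coefficients}\label{power}

Proposition \ref{boxes} also yields the two remaining theorems of \cite{GJ2}. For the upper bound we discard the high degrees and give equal weights to the others. The result sharpens Theorem 4.1 of \cite{GJ2}, whose bound is the constant on the far right.

\begin{thm}\label{upperpower}
Let $K$ be given by (\ref{kernel}). Suppose that $a_k\leq c_1k^{-d-\gamma}$ for all large $k$, where $\gamma,c_1>0$, and put $s=\gamma+d-1$. Then
$$
\limsup_{\epsilon\to0^+}\frac{\ln\cov(\epsilon,I_K)}{(1/\epsilon)^{2d/s}\ln(1/\epsilon)}\leq\frac{dD}{s}\left(\frac{2c_1}{s}\right)^{d/s}<\Lambda\left(\frac{4c_1}{s}\right)^{d/s}.
$$
\end{thm}

\pf Let $\epsilon$ be small and $m=\lceil(2c_1/(s\epsilon^2))^{1/s}\rceil$, so that $\sum_{k>m}a_k\leq c_1m^{-s}/s\leq\epsilon^2/2$. Let $K_m$ be the part of (\ref{kernel}) with $k\leq m$. By (\ref{tail}), every $f\in B_K$ is within uniform distance $\epsilon/\sqrt2<3\epsilon/4$ of an element of $B_{K_m}$. Proposition \ref{boxes} for $K_m$, with $w_k=1/N(m)$, gives
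$$
\ln\cov(\epsilon,I_K)\leq\ln\cov(\epsilon/4,I_{K_m})\leq\sum_{k\in\supp,\,k\leq m}\tau_k\ln\left\lceil\frac{4\eta_kN(m)}{\epsilon}\right\rceil.
$$
We have $\eta_k=O((k+1)^{-(s+d)/2})$, $N(m)=O(m^d)$ and $1/\epsilon=O(m^{s/2})$. So there is a constant $c\geq1$, independent of $k$ and $\epsilon$, such that
$$
\left\lceil\frac{4\eta_kN(m)}{\epsilon}\right\rceil\leq c\,m^{d/2}\left(\frac{m+1}{k+1}\right)^{(s+d)/2},\quad k\leq m.
$$
Moreover, $\tau_k=O(m^{d-1})$ for $k\leq m$, and
$$
\sum_{i=1}^{m+1}\ln\frac{m+1}{i}=\ln\frac{(m+1)^{m+1}}{(m+1)!}\leq m+1.
$$
Therefore, by (\ref{N}) and the choice of $m$,
$$
\ln\cov(\epsilon,I_K)\leq\frac d2\,N(m)\ln m+O(m^d)\approx\frac{dD}{s}\left(\frac{2c_1}{s\epsilon^2}\right)^{d/s}\ln(1/\epsilon).
$$
The last inequality of the statement holds because $D\leq\Lambda$ and $d/s<2^{d/s}$. \eop

Theorem 4.2 of \cite{GJ2} bounds the second lower limit below by an explicit finite constant, under the same hypothesis. We show that this lower limit is infinite.

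\begin{thm}\label{lowerpower}
Let $K$ be given by (\ref{kernel}). Suppose that $a_k\geq c_2k^{-\rho}$ for $k\geq1$, where $\rho>1$ and $c_2>0$. Then
$$
\liminf_{\epsilon\to0^+}\frac{\ln\cov(\epsilon,I_K)}{(1/\epsilon)^{2d/(\rho+2d)}}>0,\quad\mbox{and hence}\quad\liminf_{\epsilon\to0^+}\frac{\ln\cov(\epsilon,I_K)}{(1/\epsilon)^{d/(2(\rho+d-1))}}=+\infty.
$$
\end{thm}

\pf By (\ref{tau}), there is $c>0$ with $r_k>c\,k^{-(\rho+2d)/2}$ for $k\geq1$. Put $t=(c/\epsilon)^{2/(\rho+2d)}$. For $1\leq k\leq t$ we have $r_k>\epsilon$, that is, $\lceil r_k/\epsilon\rceil\geq2$. By (\ref{main}) and (\ref{N}),
$$
\ln\cov(\epsilon,I_K)\geq(N(t)-1)\ln2\approx D\,(c/\epsilon)^{2d/(\rho+2d)}\ln2.
$$
This is the first assertion. The exponent in the second is strictly smaller, because $4(\rho+d-1)-(\rho+2d)=3\rho+2d-4>0$. \eop

\begin{ex}
Let $a_0=1$ and $a_k=k^{-d-\gamma}$ for $k\geq1$, with $\gamma>0$. By the two theorems, there are constants $c,c'>0$ such that, for small $\epsilon$,
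$$
c\,(1/\epsilon)^{2d/(\gamma+3d)}\leq\ln\cov(\epsilon,I_K)\leq c'(1/\epsilon)^{2d/(\gamma+d-1)}\ln(1/\epsilon).
$$
\end{ex}

At the end of \cite{GJ2}, the authors ask whether $\ln\cov(\epsilon,I_K)$, suitably normalized, has a limit. They note that their bounds for geometric decay do not decide this even on the sphere. Corollary \ref{limit} gives the limit whenever $a_k^{1/k}$ converges to a number in $(0,1)$. For power decay, the polynomial gap between the two boxes affects the exponents, and we do not claim that the exponents in this section are optimal. Sharp orders of entropy for Sobolev classes on compact homogeneous manifolds are studied by other methods in \cite{KTL}.

\bigskip
\noindent{\textsc{Keywords}:} covering numbers; metric entropy; zonal kernel; reproducing kernel Hilbert space

\medskip
\noindent{\textsc{MSC}:} 41A46; 46E22; 47B06; 42C10

\end{document}
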